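# THE PRICE OF SHARING A SMOOTHED BOOTSTRAP AMONG LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed bootstrap estimates many functionals from one fitted population. We determine how much accuracy this costs for linear functionals. The density is defined on the $d$-dimensional torus, is bounded away from zero, and lies in a Besov ball $B^s_{p,q}$ with $s>d/p$. The statistician prepares $M$ density estimators of any kind and assigns each functional to one of them before seeing the $n$ observations. The price is the largest ratio, over all bounded linear functionals, of the maximum root mean squared error of the plug-in estimator to the minimax error for that functional. We find the exact order of the smallest price for every $M$. It is bounded when $p=2$. For $p\ne2$ it is bounded only if $\log M$ is at least of order $n^{d/(2s)}$, and over a Hölder ball the best single population pays $n^{d/(8s+2d)}$. For $p<2$ a single nonlinear estimator pays a smaller power of $n$ than any single linear one. The optimal estimators can be taken to be probability densities when $s>d/2$.

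*Key words and phrases:* Besov space, bootstrap, concentration of measure, global and local functionals, maximal correlation, minimax risk, plug-in estimator, smoothing, tuning.

## 1. Introduction

Efron's (1979) bootstrap replaces an unknown distribution by a fitted one and reads every quantity of interest off the fitted population. Silverman and Young (1987) and Hall *et al.* (1989) showed that the right amount of smoothing depends on the quantity. Global functionals call for little or none, whereas local functionals call for a good deal. Wang (1995) brought both cases into one family by adding a rescaling parameter $b$ to the bandwidth $h$, and tuned the family separately for each problem. This raises two questions. Can some cleverer population serve all functionals at once? If not, how rich must the family be?

Let $X_1,\ldots,X_n$ be independent with density $f$ in a class $\mathcal F$. For an estimator $\hat f$ and a linear functional $\alpha$, put

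$$R(\hat f,\alpha)=\sup_{f\in\mathcal F}\big[E_f\{\alpha(\hat f)-\alpha(f)\}^2\big]^{1/2}.$$

Let $r_n(\alpha)$ be the minimax root mean squared error for $\alpha(f)$ among all estimators, plug-in or not. We model a tuned smoothed bootstrap as a list $\mathcal L$ of at most $M$ density estimators, from which each functional may take the member that suits it best. The smallest possible price of such a list is

$$\Lambda_n(M)=\inf_{|\mathcal L|\le M}\ \sup_{\alpha\ne0}\ \min_{\hat f\in\mathcal L}\ \frac{R(\hat f,\alpha)}{r_n(\alpha)}\ \ge 1. \tag{1.1}$$

Members may be nonlinear or randomized, and may choose their own smoothing from the data. What is limited is their information about the functional, namely $\log_2M$ bits. Some such limit is needed to make the question meaningful. In Wang's identity (3.8), for instance, rescaling multiplies the bootstrap estimate by an arbitrary positive factor. A rule that uses the functional and the data jointly can therefore copy any other positive estimate.

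For one linear functional on a convex class, the minimax error is governed by a modulus of continuity, and affine estimators are nearly optimal (Donoho and Liu (1991), Donoho (1994)). For regression over an ellipsoid, Speckman (1979) and Li (1982) showed that one regularized estimator gives the minimax linear estimates of all linear functionals together. Our case $p=2$ is the counterpart of their result. Positive results for restricted sets of functionals were obtained by Goldstein and Messer (1992), Giné and Nickl (2009) and Cho *et al.* (2024).

The closest negative result is that of Bickel and Ritov (2003). They showed that a rate optimal curve estimator cannot also be root-$n$ accurate uniformly over the expectations of all bounded functions. Related conflicts are studied by Cai *et al.* (2007), McGrath and Mukherjee (2022), and Derumigny and Schmidt-Hieber (2023). For symmetric properties of a discrete distribution, Han (2021) found a logarithmic penalty for using one plug-in distribution, under a mild condition on the estimator. To our knowledge, none of this work gives the order of (1.1) when $p\ne2$, or treats lists of estimators.

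We obtain that order, uniformly in $M$, for periodic densities that are bounded away from zero and have $s>d/p$ derivatives in $L^p$. Section 2 states the result and Section 3 constructs the optimal lists. Section 4 proves the lower bound, which has to exclude exponentially many arbitrary estimators at once. Section 5 returns to kernel smoothing and rescaling.

## 2. Estimation of linear functionals

The sample space is the torus $[0,1)^d$. Fix $1\le p\le\infty$ and $s>d/p$, let $p'$ be the conjugate exponent, and write

$$\sigma=n^{-1/2},\qquad \beta=\frac sd,\qquad \delta=\frac12-\frac1p .$$

Note that $\beta+\delta>1/2$. The $\ell^q$ norm of a vector $z$ is $|z|_q$, and $z_S$ is its restriction to the index set $S$.

Let $\{1\}\cup\{\psi_i: i\in I_j,\ j\ge0\}$ be an orthonormal basis of periodized Daubechies wavelets of regularity greater than $s$. Level $j$ has $N_j=(2^d-1)2^{jd}$ elements. We use two standard properties. First, $\sum_{i\in I_j}|\psi_i|\le CN_j^{1/2}$. Second, there is a $j_0$ such that, for $j\ge j_0$, every dyadic cube of side $2^{j_0-j}$ contains the support of a wavelet of level $j$.

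Let $\mathcal X$ be a normed space of square integrable functions with integral zero that contains the wavelets. For $g=\sum\theta_i\psi_i\in\mathcal X$ we consider the conditions

$$C^{-1}\sup_jN_j^{\beta+\delta}|\theta_{I_j}|_p\le\|g\|\le C\sum_jN_j^{\beta+\delta}|\theta_{I_j}|_p, \tag{A1}$$

$$\Big\|\sum_{i\in S}c_i\theta_i\psi_i\Big\|\le C\|g\|\qquad\text{for finite }S\text{ and }|c_i|\le1. \tag{A2}$$

Both hold for the Besov spaces $B^s_{p,q}$, $1\le q\le\infty$, which include the Hölder spaces of noninteger order. Both also hold for the Sobolev spaces $W^s_p$ with $1<p<\infty$. For integer $s$, the spaces $C^s$ and $W^s_1$ satisfy (A1). See Meyer (1992) and Giné and Nickl (2016, Chapter 4). Condition (A1) is assumed throughout. It implies $\|g\|_\infty\le C\|g\|$.

Given $0<L_0<1$ and $L_1>0$, let

$$\mathcal F=\{f=1+g:\ \|g\|\le L_1,\ f\ge L_0\}.$$

The supremum in (1.1) is over the dual space $\mathcal X^*$, with norm $\|\cdot\|_*$ and with the immaterial convention $\alpha(1)=0$. This covers expectations, probabilities, values of the density, integrals over hypersurfaces, and derivatives of order less than $s-d/p$.

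Estimators take values in $1+\mathcal X$ and are not required to be nonnegative. An estimator is *linear* if it has the form $n^{-1}\sum_lG(\cdot,X_l)$. We write $\Lambda_n^L(M)$ for (1.1) restricted to lists of linear estimators. Constants in $\lesssim$ and $\asymp$ depend only on the class $\mathcal F$ and the wavelets.

**THEOREM 2.1.** *Let $s>d/p$ and assume* (A1) *and* (A2). *Put*

$$B=1+\log M,\qquad \nu=n^{d/(2s)},\qquad \kappa=\frac{\beta|\delta|}{2\beta+\delta},\qquad k_*=\nu^{2\kappa/(1+2\kappa)}.$$

*Then, for all large $n$ and uniformly in $M\ge1$,*

$$\Lambda^L_n(M)\asymp1+\Big(\frac{\nu}{B}\Big)^{\kappa}, \tag{2.1}$$

$$\Lambda_n(M)\asymp\begin{cases}1+(\nu/B)^{\kappa},&p\ge2,\\[2pt] 1+\{\nu/(B+k_*)\}^{\kappa},&p<2.\end{cases} \tag{2.2}$$

*If $s>d/2$, which is automatic for $p\le2$, the order* (2.2) *is attained by a list of probability densities. Without* (A2), *the lower bounds are unchanged and the upper bounds hold with an added term $O(\log n)$.*

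Thus one population suffices when $p=2$. For every other $p$, a bounded price requires $\log M\gtrsim n^{d/(2s)}$. For $p=\infty$ we have $\kappa=s/(4s+d)$ and $\Lambda_n(1)\asymp n^{d/(8s+2d)}$.

For $p<2$, one nonlinear estimator does as well as linear estimators with about $k_*$ bits of tuning. Fewer than $k_*$ bits cannot improve its order. This happens although, as the next proof shows, a linear estimator is rate optimal for each functional separately.

The theorem is proved in Sections 3 and 4. We begin with a form of the classical modulus of continuity bound. A sequence $u\in\ell^2$ is identified with the functional $g\mapsto\sum u_i\theta_i$.

**LEMMA 2.1.** *Uniformly in $\alpha\in\mathcal X^*$ and $n$,*

$$r_n(\alpha)\asymp\omega_n(\alpha):=\min\{\sigma|u|_2+\|v\|_*:\ \alpha=u+v,\ u\in\ell^2,\ v\in\mathcal X^*\}.$$

PROOF. Let $\alpha=u+v$ and $U=\sum u_i\psi_i$. The estimator $n^{-1}\sum_lU(X_l)$ has standard deviation $\lesssim\sigma|u|_2$ and bias at most $L_1\|v\|_*$. This gives the upper bound.

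Embed $\mathcal X$ diagonally in $L^2\times\mathcal X$, with norm $\max(\|g_1\|_2/\sigma,\|g_2\|)$. The Hahn–Banach theorem shows that the minimum is attained and that

$$\omega_n(\alpha)=\sup\{\alpha(g):\ \|g\|\le1,\ \|g\|_2\le\sigma\}.$$

For such $g$ and a small constant $c\le1$, both $1$ and $f=1+cg$ lie in $\mathcal F$. The $\chi^2$ divergence of the sample under $f$ from the uniform sample is at most $(1+1/n)^n-1<4$. If an estimator $T$ has maximum root mean squared error $r$, the Cauchy–Schwarz inequality gives

$$c\,\alpha(g)\le2r+|E_fT-E_1T|\le4r.$$

Hence $r_n(\alpha)\ge c\,\omega_n(\alpha)/4$. □

The following notation is used in both halves of the proof. For $1\le k\le\nu$ let

$$\lambda(k)=(\nu/k)^\kappa,\qquad N(k)=k(\nu/k)^{2\beta/(2\beta+\delta)},\qquad \rho(x)=n^{1/2}x^{-\beta-\delta}=(\nu/x)^\beta x^{-\delta}.$$

With $\lambda=\lambda(k)$ and $N=N(k)$, substitution gives

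$$\begin{aligned}(\nu/N)^\beta&=\lambda,&\rho(N)&=k^{-\delta}/\lambda&&(p\ge2),\\ (N/\nu)^\beta&=\lambda,&\rho(N)&=\lambda k^{-\delta}&&(p<2).\end{aligned} \tag{2.3}$$

Let $N^\circ=n^{1/(2\beta+2\delta)}$, so that $\rho(N^\circ)=1$. By (2.3), $N^\circ\le N\le\nu$ when $p\ge2$, and $\nu\le N\le N^\circ$ when $p<2$.

## 3. Construction of the bootstrap populations

Fix $k\in[1,\nu]$, and write $\lambda=\lambda(k)$, $N=N(k)$ and $\rho_j=\rho(N_j)$. Call level $j$ *coarse* if $N_j\le\min(N,N^\circ)$, *fine* if $N_j>\max(N,N^\circ)$, and *middle* otherwise. There are no middle levels when $p=2$. For a middle level put

$$x_j=\min(N_j/N,\ N/N_j).$$

These numbers form a geometric progression bounded by one. Hence $\sum_jx_j^c\{1+\log(1/x_j)\}\lesssim1$ for each fixed $c>0$.

Our estimators have the form

$$\hat f_S=1+\sum_{i\in S}\hat\theta_i\psi_i,\qquad \hat\theta_i=\frac1n\sum_{l=1}^n\psi_i(X_l),$$

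where $S$ contains all coarse indices and no fine ones.

By Lemma 2.1, we may scale any $\alpha\ne0$ so that $r_n(\alpha)\asymp\sigma$ and $\alpha=u+v$, with $|u|_2\le1$ and $\|v\|_*\le\sigma$. Put $v_i=v(\psi_i)$, and let $\theta$ be the coefficient sequence of $f\in\mathcal F$. Condition (A1) gives

$$|\theta_{I_j}|_p\lesssim\sigma\rho_j,\qquad |v_{I_j}|_{p'}\lesssim1/\rho_j. \tag{3.1}$$

Let $\gamma_n=1$ if (A2) holds, and $\gamma_n=\log n$ otherwise. Only $O(\log n)$ levels are not fine. In either case, therefore, (A2) holds on those levels with a constant $O(\gamma_n)$. Choosing the $c_i$ to be suitable signs, we get

$$\sum_{i\text{ not fine}}|v_i\theta_i|\lesssim\sigma\gamma_n. \tag{3.2}$$

Now

$$\alpha(\hat f_S)-\alpha(f)=\sum_{i\in S}(u_i+v_i)(\hat\theta_i-\theta_i)-\sum_{i\notin S}u_i\theta_i-v\Big(f-1-\sum_{i\in S}\theta_i\psi_i\Big).$$

Since the densities in $\mathcal F$ are uniformly bounded, it follows that

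$$\big[E_f\{\alpha(\hat f_S)-\alpha(f)\}^2\big]^{1/2}\lesssim\sigma\gamma_n+\sigma|v_S|_2+\sum_{i\notin S}|u_i\theta_i|. \tag{3.3}$$

The set $S$ should thus avoid the large coordinates of $v$ and contain the large coordinates of $u$. Tuning supplies a rough description of where these lie.

**THEOREM 3.1.** *Assume* (A1) *with $s>d/p$. For each $k\in[1,\nu]$ there is a list of at most $e^{Ck}$ linear estimators with price $\lesssim\lambda(k)+\gamma_n$. When $k=1$ the list has one member.*

PROOF. For each middle level set

$$k_j=\lceil kx_j\rceil-1,\qquad \phi_j=x_j^{2\beta/|\delta|}.$$

If $k_j\ge1$, partition $I_j$ once and for all into at most $\lceil k_j/\phi_j\rceil$ cells, each with at most $1+\phi_jN_j/k_j$ elements. Given $T_j\subset I_j$ with $|T_j|\le k_j$, let $K_j$ be the union of the cells that meet $T_j$. Then

$$T_j\subset K_j,\qquad |K_j\setminus T_j|\le\phi_jN_j,$$

and there are at most $(2e/\phi_j)^{k_j}$ possible sets $K_j$. If $k_j=0$, take $T_j=K_j=\emptyset$. Since $k_j\le kx_j$, the number of possible sequences $(K_j)$ is at most $e^{Ck}$. It equals one when $k=1$. In both cases below, $S$ is determined by $(K_j)$.

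We shall use the following elementary fact. If $q\le r$ and $z'$ is obtained from $z$ by deleting its $m$ largest entries in absolute value, then

$$|z'|_r\le(m+1)^{1/r-1/q}|z|_q. \tag{3.4}$$

*Case $p\ge2$.* Let $V_j=\{i\in I_j:|v_i|>|u_i|\}$. Let $T_j$ consist of the $k_j$ indices of $V_j$ with largest $|v_i|$, or of all of $V_j$ if it has fewer. Take $S\cap I_j=I_j\setminus K_j$ on the middle levels.

Consider $|v_S|_2$. The coarse levels contribute $\lesssim\sum1/\rho_j\lesssim1$, because $p'\le2$. The middle indices outside the sets $V_j$ contribute at most $|u|_2\le1$. By (2.3), (3.1) and (3.4),

$$|v_{V_j\setminus T_j}|_2\lesssim(kx_j)^{-\delta}/\rho_j=\lambda x_j^\beta .$$

Hence $|v_S|_2\lesssim\lambda$.

In the last sum in (3.3), the sets $T_j$ together contribute $\lesssim\sigma\gamma_n$, by (3.2). For the other indices we use the Cauchy–Schwarz inequality and $|u|_2\le1$. On a fine level, Hölder's inequality gives $|\theta_{I_j}|_2\lesssim\sigma N_j^\delta\rho_j=\sigma(\nu/N_j)^\beta$, and these terms sum to $O(\sigma\lambda)$. On a middle level,

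$$|\theta_{K_j\setminus T_j}|_2\lesssim\sigma(\phi_jN_j)^\delta\rho_j=\sigma\lambda x_j^\beta.$$

So (3.3) is $\lesssim\sigma(\lambda+\gamma_n)$.

*Case $p<2$.* Let $U_j=\{i\in I_j:|u_i|\ge|v_i|\}$. Let $T_j$ consist of the $k_j$ indices of $U_j$ with largest $|u_i|$, or of all of $U_j$ if it has fewer. Take $S\cap I_j=K_j$ on the middle levels.

On every level,

$$|v_{I_j}|_2\lesssim N_j^{-\delta}/\rho_j=(N_j/\nu)^\beta, \tag{3.5}$$

so the coarse levels contribute $O(\lambda)$ to $|v_S|_2$. The union of the $T_j$ contributes at most $|u|_2\le1$. Moreover,

$$|v_{K_j\setminus T_j}|_2\lesssim(\phi_jN_j)^{-\delta}/\rho_j=\lambda x_j^\beta.$$

Hence again $|v_S|_2\lesssim\lambda$.

In the last sum in (3.3), the fine levels contribute $\lesssim\sigma\sum\rho_j\lesssim\sigma$, because $|u_{I_j}|_{p'}\le1$. The middle indices outside the sets $U_j$ contribute $\lesssim\sigma\gamma_n$, by (3.2). Finally, (3.4) gives

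$$\sum_{i\in U_j\setminus T_j}|u_i\theta_i|\lesssim\sigma(kx_j)^\delta\rho_j=\sigma\lambda x_j^{\beta+2\delta}.$$

These terms sum to $O(\sigma\lambda)$, since $\beta+2\delta>1-1/p\ge0$. □

When $p<2$, the data can do part of the work of tuning. The next estimator uses wavelet thresholding (Donoho *et al.* (1996)), with thresholds that grow with the level as in Delyon and Juditsky (1996).

**THEOREM 3.2.** *Assume* (A1) *with $p<2$ and $s>d/p$. There is a single estimator with price $\lesssim\lambda(k_*)+\gamma_n$.*

PROOF. Take $k=k_*$. Then $\lambda^2=k$, and (2.3) gives $\rho(N)^p=\lambda^2$.

Split the sample into two halves, and compute coefficients $\hat\theta_i'$ from the first. On a middle level, include $i$ in $S$ if

$$|\hat\theta'_i|>\sigma z_j,\qquad z_j=A\{1+\log(1/x_j)\},$$

where $A\ge1$ is a constant. Compute $\hat f_S$ from the second half. Then (3.3) holds conditionally on $S$. The coarse and fine levels are handled as in Theorem 3.1.

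On levels with $N_j\le n$ we have $\|\psi_i\|_\infty\lesssim n^{1/2}$, so Bernstein's inequality gives

$$P(|\hat\theta_i'-\theta_i|>\sigma z/2)\le2e^{-cz},\qquad z\ge1. \tag{3.6}$$

This covers the middle levels, since $N^\circ\le n$. Choose $A$ so that $e^{-cz_j}\le x_j^{4\beta}$.

By (3.2), the middle indices with $|\theta_i|>\sigma z_j/2$ satisfy $\sum|v_i|\lesssim\gamma_n$. By (3.5) and (3.6), the other middle indices contribute to $E|v_S|_2^2$ at most

$$\sum_j2x_j^{4\beta}|v_{I_j}|_2^2\lesssim\lambda^2\sum_jx_j^{2\beta}\lesssim\lambda^2.$$

If $|\theta_i|\ge2\sigma z_j$, Chebyshev's inequality gives $P(i\notin S)\lesssim\sigma^2/\theta_i^2$. Thus, for every middle index,

$$\theta_i^2P(i\notin S)\lesssim\min(\theta_i^2,\sigma^2z_j^2)\le(\sigma z_j)^{2-p}|\theta_i|^p.$$

The sum over all middle indices is

$$\lesssim\sigma^2\sum_jz_j^{2-p}\rho_j^p=\sigma^2\lambda^2\sum_jz_j^{2-p}x_j^{p(\beta+\delta)}\lesssim\sigma^2\lambda^2 .$$

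By the Cauchy–Schwarz inequality, this bounds the second moment of the middle part of the last sum in (3.3). □

A bootstrap population must be nonnegative. Suppose that $s>d/2$. Then $\max(\nu,N^\circ)\le n^{1-\epsilon}$ for some $\epsilon>0$. By the bound (3.6), applied to $\hat\theta_i$, all coefficients that are not fine have error $O(\sigma\log n)$ outside an event of probability $O(1/n)$. Outside that event, for every set $S$ considered above,

$$\|\hat f_S-f\|_\infty\lesssim n^{-\epsilon/2}\log n+\min(\nu,N^\circ)^{-(\beta-1/p)}.$$

For large $n$ this makes $\hat f_S$ positive. Replace $\hat f_S$ by the uniform density whenever it takes a negative value. Our scaling gives $|\alpha(f)|\lesssim1$, so the mean squared error grows by $O(\sigma^2)$. The bounds of Theorems 3.1 and 3.2 are therefore attained by probability densities.

## 4. Lower bounds for arbitrary populations

We shall draw a functional at random, as the sum of a spread-out part and a concentrated part. One part forces an accurate estimator to have small variance in most directions. An information inequality then forces a large bias, which the other part detects. Both steps fail with exponentially small probability, so a union bound covers a whole list. Matching the loss to the hypothetical true density is a device also used by Han (2021).

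Let $k\le N$ be powers of two. Divide the coordinates of $\mathbb R^N$ into $k$ equal blocks. Independently in each block, choose one coordinate uniformly, give it a random sign, and set the others to zero. We call the result $\xi$ a *$k$-block vector*. Its law is symmetric, and

$$|\xi|_q=k^{1/q},\qquad E\xi\xi^T=(k/N)I.$$

The first lemma is a small ball estimate of a familiar type; compare Rudelson and Vershynin (2013).

**LEMMA 4.1.** *Let $\xi$ be a $k$-block vector. Let $A$ be a linear map of norm at most one from Euclidean $\mathbb R^N$ into a normed space, and let $D=E\|A\xi\|^2>0$.*

(a) *For every point $z$, $\ P(\|A\xi-z\|\le\sqrt D/2)\le e^{-D/64}$.*

(b) *For every affine subspace $Y$ of dimension at most $r$,*

$$P\{\operatorname{dist}(A\xi,Y)<\sqrt D/4\}\le\big(1+20\sqrt{k/D}\big)^r e^{-D/64}.$$

PROOF. Let $\mathcal E$ be the event in (a), which we may assume nonempty. Talagrand's (1995, Theorem 4.1.1) inequality for product measures states that

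$$E\exp\{d(\xi)^2/4\}\le1/P(\mathcal E),\qquad d(x)^2=\min_\pi\sum_{m=1}^k\pi\{y:y^{(m)}\ne x^{(m)}\}^2 .$$

Here $\pi$ ranges over probability measures on $\mathcal E$, and $x^{(m)}$ is the $m$-th block of $x$. The mean of the minimizing $\pi$ lies within Euclidean distance $2d(x)$ of $x$. By convexity, $\|Ax-z\|\le\sqrt D/2+2d(x)$. Symmetry gives $E\|A\xi-z\|^2\ge D$, so $Ed(\xi)^2\ge D/16$. Jensen's inequality proves (a).

For (b), note that $\|A\xi\|\le\sqrt k$ and $D\le k$. The relevant points of $Y$ therefore form a set of diameter at most $5\sqrt k/2$. By the usual volume bound, this set is covered by at most $(1+20\sqrt{k/D})^r$ balls of radius $\sqrt D/4$. Apply (a) at their centers. □

Now let $N$ be a power of $2^d$. From a single level $j$ with $N_j\asymp N$, choose wavelets $\psi_1,\ldots,\psi_N$ supported in the $N$ distinct dyadic cubes of volume $1/N$. For a $k$-block vector $\xi$ put

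$$f_\xi=1+\sigma\tau\sum_{i=1}^N\xi_i\psi_i,\qquad 0<\tau\le c_1\rho(N)k^{-1/p}. \tag{4.1}$$

If the constant $c_1$ is small, (A1) shows that $f_\xi\in\mathcal F$ and $|f_\xi-1|\le1/2$.

**LEMMA 4.2.** *If $c_1$ is small enough, then a square integrable real statistic $W$ satisfies*

$$\operatorname{var}\{E(W\mid\xi)\}\lesssim\frac{\tau^2k}{N}\,E\operatorname{var}(W\mid\xi) \tag{4.2}$$

*in each of the following cases.*

(a) *$W=n^{-1}\sum_lw(X_l)$, where $X_1,\ldots,X_n$ are drawn from $f_\xi$.*

(b) *$\tau\le c_1$, and $W$ is any randomized function of a Poisson process with intensity $2nf_\xi$.*

PROOF. In case (a), the left side equals $\sigma^2\tau^2(k/N)\sum_i(\int w\psi_i)^2$. By Bessel's inequality and $f_\xi\ge1/2$, the sum is at most $2\operatorname{var}\{w(X_1)\mid\xi\}=2n\operatorname{var}(W\mid\xi)$.

For (b), consider first one block. Its $\ell=N/k$ cubes form a region of volume $1/k$, and its label $(i,\varepsilon)$ is uniform on $2\ell$ values. Let $J$ be the number of points in the region, and put $t=\sigma\tau$. Relative to the constant intensity $2n$, whose expectation we denote by $E_0$, the likelihood ratio is

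$$L_{i\varepsilon}=\prod_{l=1}^J\{1+\varepsilon t\psi_i(X_l)\}.$$

Let $\bar L$ be the average of these ratios. Each point lies in at most one support, so the inequality of arithmetic and geometric means gives

$$\bar L\ge\prod_{l,i}\{1-t^2\psi_i^2(X_l)\}^{1/(2\ell)}\ge w_0^{-J},\qquad w_0=\big(1-t^2\max_i\|\psi_i\|_\infty^2\big)^{-1/(2\ell)}.$$

Since $t^2\|\psi_i\|_\infty^2\le\min(1/4,Ct^2N)$, we have $w_0\le2$ and $w_0-1\lesssim t^2k$.

Let $\varphi$ be a function of the label with mean zero and variance one. The second moment of its conditional expectation, given the points, is

$$E_0\Big[\bar L^{-1}\Big(\frac1{2\ell}\sum\varphi_{i\varepsilon}L_{i\varepsilon}\Big)^2\Big]\le E_0\Big[w_0^J\Big(\frac1{2\ell}\sum\varphi_{i\varepsilon}L_{i\varepsilon}\Big)^2\Big]. \tag{4.3}$$

The product formula for Poisson processes gives

$$E_0(w_0^JL_{i\varepsilon}L_{i'\varepsilon'})=\exp\{2n(w_0-1)/k\}\,\exp\{2w_0\tau^2\varepsilon\varepsilon'1(i=i')\}.$$

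The first factor is bounded. As a matrix in the two labels, the second factor is the matrix of ones plus a symmetric matrix with two nonzero entries, both $O(\tau^2)$, in each row. The matrix of ones annihilates $\varphi$. Hence (4.3) is $\lesssim\tau^2/\ell$.

The squared maximal correlation $\varrho^2$ between the label and the points of one block is thus $\lesssim\tau^2k/N$. It is at most $1/2$ if $c_1$ is small. The blocks are independent, and the maximal correlation of independent pairs is the largest of the individual ones (Witsenhausen (1975)). Independent randomization does not change it. Therefore

$$\operatorname{var}\{E(W\mid\xi)\}\le\varrho^2\operatorname{var}W=\varrho^2\big[\operatorname{var}\{E(W\mid\xi)\}+E\operatorname{var}(W\mid\xi)\big],$$

which gives (4.2). □

Let $k_1,k_2\le N$ be powers of two, and let $\xi$ and $\zeta$ be independent block vectors with $k_1$ and $k_2$ blocks. Define

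$$a=\frac{\xi}{\sqrt{k_1}}+V\frac{\zeta}{\sqrt{k_2}},\qquad V=\frac{k_2^{-\delta}}{\rho(N)},\qquad \alpha_a(f)=\sum_{i=1}^Na_i\int\psi_if. \tag{4.4}$$

The first summand of $a$ has $\ell^2$ norm one. By (A1), the second defines a functional of norm $\lesssim Vk_2^{\delta}N^{-\beta-\delta}=\sigma$. Thus, for every value of $a$,

$$\omega_n(\alpha_a)\lesssim\sigma,\qquad\sup_{f\in\mathcal F}|\alpha_a(f)|\lesssim1. \tag{4.5}$$

Put $\eta=10^{-4}$ and $C_1=64/\eta$.

**THEOREM 4.1.** *Assume* (A1) *with $s>d/p$. There is a constant $c_2>0$ with the following property. Suppose that $k_1k_2\ge C_1BN$, that $\tau$ satisfies* (4.1) *with $k=k_1$, and that*

$$H:=\min(\tau\sqrt{k_1},V)\ge1/c_2.$$

*Let $\mathcal L$ have at most $M$ members, and suppose that either all are linear or $\tau\le c_1$. Then for every $\alpha_0\in\mathcal X^*$ there is a value of $a$ such that*

$$\min_{\hat f\in\mathcal L}R(\hat f,\alpha_0+\alpha_a)>c_2\sigma H.$$

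PROOF. Put $\Gamma=c_2H\ge1$. Say that $\hat f$ *serves* $a$ if $R(\hat f,\alpha_0+\alpha_a)\le\sigma\Gamma$. Since $Me^{-B}<1$, it suffices to show that each member serves the random vector (4.4) with probability at most $e^{-B}$.

Fix a member that serves some value $a^*$. If it also serves $a$, then $R(\hat f,\alpha_{a-a^*})\le2\sigma\Gamma$ by Minkowski's inequality. Let $W\in\mathbb R^N$ have coordinates $\sigma^{-1}\int\psi_i\hat f$. We make two reductions.

First, unless the list is linear, we pass to a Poisson process of intensity $2nf$. If it has at least $n$ points, compute $W$ from $n$ of them chosen at random. Otherwise put $W=0$. The second case has probability at most $2/n$. By (4.5), whether or not this reduction is made, there is a constant $C_2$ such that

$$E_{f_x}\langle a-a^*,W-\tau x\rangle^2\le C_2^2\Gamma^2 \tag{4.6}$$

for every served $a$ and every value $x$ of $\xi$.

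Second, project $W$ orthogonally onto the subspace of directions in which it is square integrable under every $f_x$. That subspace contains all the vectors $a-a^*$ in (4.6). The projection therefore preserves (4.6), and it also preserves linearity. We may thus assume that $W$ is square integrable.

Let $\Sigma$ be the average over $x$ of $E_{f_x}(W-\tau x)(W-\tau x)^T$. Put

$$\mu=\frac{4C_2^2\Gamma^2N}{\eta k_1V^2},\qquad A=\{\min(I,\Sigma/\mu)\}^{1/2},\qquad\Delta=\operatorname{tr}A^2,$$

where the minimum is applied to the eigenvalues.

*Case $\Delta\ge\eta k_1$.* Here $D=E|A\zeta|_2^2=\Delta k_2/N\ge\eta k_1k_2/N$. If $a$ is served, (4.6) gives $|A(a-a^*)|_2^2\le C_2^2\Gamma^2/\mu$. Consequently

$$|A\zeta-z|_2^2\le\frac{C_2^2\Gamma^2k_2}{\mu V^2}=\frac{\eta k_1k_2}{4N}\le\frac D4,$$

where $z$ depends only on $\xi$ and $a^*$. Apply Lemma 4.1(a) conditionally on $\xi$. The probability of being served is at most $\exp\{-\eta k_1k_2/(64N)\}\le e^{-B}$.

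*Case $\Delta<\eta k_1$.* Let $Q$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalues greater than $\mu$, and let $\Pi=I-Q$. Then

$$\operatorname{rank}Q\le\eta k_1,\qquad\operatorname{tr}(\Pi\Sigma)\le\mu\Delta\le4C_2^2c_2^2N.$$

Write $m(x)=E_{f_x}W$. Applying Lemma 4.2 along an orthonormal basis of the range of $\Pi$, we obtain

$$E|\Pi\{m(\xi)-Em(\xi)\}|_2^2\lesssim\frac{\tau^2k_1}N\operatorname{tr}(\Pi\Sigma)\lesssim c_2^2\tau^2k_1. \tag{4.7}$$

Define

$$y(x)=x-\frac{m(x)-m(-x)}{2\tau}.$$

The vector $\tau y(x)$ is half the difference between the biases at $-x$ and at $x$. So (4.6) shows that every served $a$ satisfies

$$|\langle a-a^*,y(x)\rangle|\le C_2\Gamma/\tau\le C_2c_2\sqrt{k_1}\qquad\text{for all }x. \tag{4.8}$$

By (4.7) and the symmetry of $\xi$,

$$E|\Pi y(\xi)-\xi|_2^2=E|Q\xi|_2^2+\frac{E|\Pi\{m(\xi)-m(-\xi)\}|_2^2}{4\tau^2}\le(\eta+Cc_2^2)k_1\le\frac{k_1}8,$$

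provided that $c_2$ is small. The set $G=\{x:|\Pi y(x)-x|_2\le\sqrt{k_1}/2\}$ therefore has probability at least $1/2$.

Define $A':\mathbb R^N\to\ell^\infty(G)$ by

$$(A'z)_x=\frac{2\langle z,\Pi y(x)\rangle}{3\sqrt{k_1}}.$$

This map has norm at most one. For $x\in G$ we have $(A'x)_x\ge\sqrt{k_1}/3$. Hence $D'=E\|A'\xi\|_\infty^2\ge k_1/18$. Furthermore,

$$\frac23\langle a-a^*,y(x)\rangle=(A'\xi)_x+\frac23\Big\langle\frac{Q\xi}{\sqrt{k_1}}+\frac{V\zeta}{\sqrt{k_2}}-a^*,\ y(x)\Big\rangle .$$

Given $\zeta$, the last term, viewed as a function of $x\in G$, lies in a fixed affine subspace of dimension at most $\operatorname{rank}Q$. If $a$ is served and $c_2$ is small, (4.8) places $A'\xi$ at distance less than $\sqrt{D'}/4$ from the negative of that subspace. By Lemma 4.1(b), the probability of this is at most

$$86^{\eta k_1}e^{-k_1/1152}\le e^{-\eta k_1}\le e^{-B}.$$

The last step uses $k_1\ge k_1k_2/N\ge C_1B$. □

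PROOF OF THEOREM 2.1. For the upper bounds, apply Theorem 3.1 with $k=\min[\nu,\max\{1,(\log M)/C\}]$, where $C$ is the constant in that theorem. The list has at most $M$ members, and $\lambda(k)\asymp1+(\nu/B)^\kappa$. For (2.2) with $p<2$, use instead Theorem 3.2 when $B\le k_*$. Nonnegativity was treated at the end of Section 3.

The lower bounds are trivial when $p=2$. Otherwise let $k$ be the least power of two that is at least $C_1B$. When proving (2.2) for $p<2$, require also $k\ge k_*$. If $k>\nu$, the claimed bound is of order one and there is nothing to prove. If $k\le\nu$, it is of order $\lambda=\lambda(k)$.

Let $N$ be the least power of $2^d$ that is at least $N(k)$. Then $N\ge k$ and $N\asymp N(k)$. Take

$$(k_1,k_2)=\begin{cases}(N,k),&p>2,\\(k,N),&p<2,\end{cases}\qquad\tau=c_1\rho(N)k_1^{-1/p}.$$

In both cases $k_1k_2\ge C_1BN$, and (2.3) gives

$$\tau\sqrt{k_1}=c_1\rho(N)k_1^\delta\asymp\lambda,\qquad V\asymp\lambda. \tag{4.9}$$

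If $p>2$, then $\tau\le c_1$ because $\rho(N)\le1$. If $p<2$, then $\tau\le c_1\lambda/\sqrt k$, which is at most $c_1$ when $k\ge k_*$.

If $H<1/c_2$, the bound again follows from the fact that the price is at least one. Otherwise Theorem 4.1 with $\alpha_0=0$, together with (4.5) and Lemma 2.1, shows that the price is $\gtrsim H\asymp\lambda$. Condition (A2) has not been used in the lower bounds. □

The difficult functionals in this proof change with $n$. The loss is nevertheless suffered by fixed functionals, and in the sense of category by most of them. Let $\mathcal X_0^*$ be the closure in $\mathcal X^*$ of the functionals given by finitely supported sequences.

**COROLLARY 4.1.** *Assume* (A1) *with $p\ne2$ and $s>d/p$. Let $\mathcal L_n$ be lists of at most $M_n$ estimators, where $\log M_n=o(\nu)$, and let $\lambda_n$ be the right side of* (2.2). *There are a constant $c>0$ and a residual subset of $\mathcal X_0^*$ on which*

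$$\min_{\hat f\in\mathcal L_n}R(\hat f,\alpha)\ge c\,\lambda_nr_n(\alpha)\qquad\text{for infinitely many }n.$$

PROOF. For a small constant $c'$, let

$$O_n=\Big\{\alpha\in\mathcal X_0^*:\ \min_{\hat f\in\mathcal L_n}R(\hat f,\alpha)>c'\lambda_n\omega_n(\alpha)\Big\}.$$

This set is open, since $R(\hat f,\cdot)$ is lower semicontinuous by Fatou's lemma and $\omega_n$ is continuous.

Fix a finitely supported $u\ne0$. As $\lambda_n\to\infty$, Theorem 4.1 applies for all large $n$, with the parameters of the preceding proof and $\alpha_0=u/|u|_2$. It yields a functional $\alpha=u+|u|_2\alpha_a$ for which every member has risk $\gtrsim\sigma\lambda_n|u|_2$. By (4.5), $\omega_n(\alpha)\lesssim\sigma|u|_2$. So $\alpha\in O_n$ for a choice of $c'$ that does not depend on $u$.

By (A1) and (4.9), $\|\alpha_a\|_*\lesssim\sigma\{1+\rho(N)k_1^\delta\}\lesssim\sigma\nu^\kappa$. This tends to zero because $|\delta|<2\beta+\delta$. Hence $\bigcup_{n\ge n_0}O_n$ is open and dense for every $n_0$. Baire's theorem and Lemma 2.1 finish the proof. □

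## 5. Kernel smoothing and rescaling

As an illustration, take $d=1$ and $s=2$, the usual setting for second-order kernels, with $\|g\|=\|g''\|_p$. Table 1 gives the price of a single population on the scale of mean squared error. For $p=1$ and $p=\infty$, the additional logarithmic term in Theorem 2.1 is negligible.

Table 1. Order of the smallest worst-case ratio of mean squared errors, for $d=1$, $s=2$ and $M=1$.

| Constraint on $f''$ | Linear estimators | All estimators |
|---|---|---|
| bounded in $L^\infty$ | $n^{1/9}$ | $n^{1/9}$ |
| bounded in $L^2$ | $1$ | $1$ |
| bounded in $L^1$ | $n^{1/7}$ | $n^{1/11}$ |

In the first row, the ordinary smoothed bootstrap is already optimal, though with an unfamiliar bandwidth. Let $K$ be a smooth symmetric density with compact support. Wang's rescaled population is the conditional law of

$$\bar X+\frac{X_I-\bar X+hZ}{1+r}, \tag{5.1}$$

where $I$ is uniform on $\{1,\ldots,n\}$, $Z$ has density $K$, and $r>-1$ is determined by $(h,b)$. We reduce (5.1) modulo one. The choice $r=0$ gives the kernel estimator $\hat f_h$.

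**COROLLARY 5.1.** *Let $d=1$, and let $\mathcal X$ consist of the $C^2$ functions with integral zero, normed by $\|g''\|_\infty$.*

(a) *With $h=n^{-2/9}$, the estimator $\hat f_h$ attains the optimal price $\Lambda_n(1)\asymp n^{1/18}$.*

(b) *Suppose that $(h,r)$ is chosen as an arbitrary function of $n$ and $\alpha$, with $h$ and $(1+r)^{-1}$ bounded by a fixed power of $n$. Then the price of* (5.1) *is at least of order $n^{1/18}(\log n)^{-2/9}$.*

PROOF. (a) Scale $\alpha=u+v$ as in Section 3. The bias of $\alpha(\hat f_h)$ is at most

$$\|K_h*f-f\|_2+\sigma\|K_h*f-f\|\lesssim h^2+\sigma.$$

Also $\alpha(\hat f_h)=n^{-1}\sum_lw(X_l)$, where $w(x)=\alpha\{K_h(\cdot-x)\}$. For $\varphi\in L^2$,

$$\Big|\int w\varphi\Big|=|\alpha(K_h*\varphi)|\le(1+\sigma\|K_h''\|_2)\|\varphi\|_2.$$

So $\|w\|_2\lesssim1+\sigma h^{-5/2}$. The price is therefore $\lesssim1+n^{1/2}h^2+n^{-1/2}h^{-5/2}\asymp n^{1/18}$. Theorem 2.1 gives the matching lower bound.

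(b) The functions $\sum a_i\psi_i$ used in the proof of Theorem 2.1 have Lipschitz constants bounded by a fixed power of $n$, uniformly in $M$. Round $1/(1+r)$ and $h/(1+r)$ upward to a grid of mesh $n^{-C}$. For large $C$, this changes each estimate of $\alpha_a$ by at most $\sigma$. The rounded estimators form a list with $B\lesssim\log n$. By Theorem 4.1, some $\alpha_a$ has risk $\gtrsim\sigma(\nu/\log n)^{2/9}$ for every member of this list, where $\nu=n^{1/4}$. The same order then holds for every permitted $(h,r)$, while $r_n(\alpha_a)\lesssim\sigma$. □

Part (b) does not contradict Wang's results. His optimal $b$ depends on the unknown density, or is estimated with the functional in hand.

## 6. Conclusions

For periodic densities bounded away from zero in Besov balls with $s>d/p$, we have found the exact order of the loss from sharing $M$ bootstrap populations among all bounded linear functionals. Within this scale, a single population is rate optimal for all of them only when $p=2$. For other $p$, removing the loss takes a number of tuning bits of order $n^{d/(2s)}$. Nonlinear smoothing replaces some of those bits when $p<2$, and none when $p>2$.

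The results assume that the smoothness class is known, and they do not identify constants. For $p>2$ and $d/p<s\le d/2$, our optimal estimators are allowed to take negative values. We have not determined whether nonnegativity raises the price in that range.
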